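# The Coordination and Memory Cost of Replicable Realizable PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsen, Mathiasen, Pabbaraju and Svendsen showed that replicably learning a product of $d$ interval classes takes about $d^{3/2}$ samples. Their learner rounds all $d$ intervals jointly. We prove that joint rounding is unavoidable and determine what it costs. Suppose the intervals are divided among $K$ sites, and a coordinator who sees all the data broadcasts $C$ bits. At small constant failure probability, the sample complexity is then
$$\Theta\left(\frac{d^{3/2}}{\rho\varepsilon}\sqrt{1+\frac K{C+1}}\right).$$
Thus every exponent between $3/2$ and $2$ occurs on their instance. We also obtain the tight tradeoff for unknown marginals, and sample–memory tradeoffs for learners that scan the intervals in order. For such learners, the exponent $3/2$ takes $\widetilde\Theta(d)$ bits of memory with one pass and $\widetilde\Theta(\sqrt d)$ bits with two or more.

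## 1 Introduction

A learning algorithm is replicable if two teams that run it on their own data, with a common random seed, are likely to obtain the same model. The notion is due to Impagliazzo, Lei, Pitassi and Sorrell [1]. We study it for realizable binary classification. An *instance* consists of a distribution $\mathcal D$ on a finite domain and a target $h^\star$. A *problem* is a set of instances. The error of a classifier $f$ is $\operatorname{er}(f)=\Pr_{x\sim\mathcal D}[f(x)\ne h^\star(x)]$.

**Definition 1.1** (Replicable learner [1]). An algorithm $\mathcal A$ using $n$ samples is an $(\varepsilon,\delta,\rho)$-*learner* for a problem if, on every instance,
$$\Pr[\operatorname{er}(\mathcal A(S;r))>\varepsilon]\le\delta\qquad\text{and}\qquad\Pr[\mathcal A(S;r)\neq\mathcal A(S';r)]\le\rho .$$
Here $S,S'$ are independent samples of $n$ labeled examples and $r$ is the shared seed. The output may be any Boolean function.

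Larsen, Mathiasen, Pabbaraju and Svendsen [2] showed that replicability has a polynomial price in this setting. We call their example the **interval problem**. The domain is $[d]\times\mathbb Z_k$ with the uniform distribution, and the class is $\mathcal H=\{h_u:u\in\mathbb Z_k^d\}$, where
$$h_u(a,b)=1\iff (b-u_a)\bmod k<\lfloor k/2\rfloor .$$
They proved a lower bound of $\widetilde\Omega(d^{3/2}/\varepsilon)$ and an upper bound of $\widetilde O(d^{3/2}/(\rho\varepsilon))$. They asked whether the general dependence on $\log|\mathcal H|$ has exponent $3/2$ or $2$. Zhang [3] has since answered this for unrestricted learners: the exponent is $3/2$ when the marginal is known and $2$ when it is not.

The interval problem consists of $d$ unrelated one-dimensional problems. An ordinary learner solves each of them separately, with $O(d/\varepsilon)$ samples in total. The learner of [2] instead makes one global decision, in which every output interval depends on the data for all the others. Rounding the intervals separately would take about $d^2$ samples.

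We ask how much information has to move between the $d$ subproblems to bring the exponent below $2$.

### 1.1 Main Results

Alongside the interval problem we treat the **table problem**. Its class consists of all Boolean functions on $[d]\times\{0,1,2\}$, and its marginal is arbitrary and unknown. In both problems, *block* $a$ is the set of points with first coordinate $a$.

We use the coordination model of Cummings, Ligett, Radhakrishnan, Roth and Wu [4]. Split the blocks into $K$ consecutive *segments* of size $\lfloor d/K\rfloor$ or $\lceil d/K\rceil$, one for each site. A **$(K,C)$-coordinated learner** has two stages.

1. A coordinator sees the whole sample and the seed, and broadcasts a prefix-free message of expected length at most $C$.
2. Each site outputs the classifier on its own segment, using the message, the seed and the examples in that segment.

The message itself need not be replicable. The model includes every interactive protocol whose transcript takes $C$ bits, since the coordinator can broadcast the transcript. Throughout, we write
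$$\Gamma=1+\frac{K}{C+1}.$$

**Theorem 1.2** (Coordination Lower Bound). *There is an absolute constant $c>0$ such that the following holds for all $1\le K\le d$, $C\ge0$ and $\varepsilon,\delta,\rho\in(0,c]$. A $(K,C)$-coordinated $(\varepsilon,\delta,\rho)$-learner needs*

*(a) $n=\Omega\big(d^{3/2}\sqrt\Gamma/(\rho\varepsilon)\big)$ samples for the interval problem with $k\ge d/(\rho\varepsilon)$;*

*(b) $n=\Omega\big(d^{2}\,\Gamma/(\rho^2\varepsilon)\big)$ samples for the table problem.*

*Both bounds hold even if site $i$ also sees all examples of sites $1,\dots,i+1$.*

**Theorem 1.3** (Coordination Upper Bound). *For all $1\le K\le d$, $C\ge0$ and $\varepsilon,\delta,\rho\in(0,1)$, proper $(K,C)$-coordinated learners attain both bounds of Theorem 1.2, up to constant factors and an additive $O(\log(1/\delta)/\varepsilon)$.*

Take $K=d$, $C=d^\alpha$ with $0\le\alpha\le1$, and $k=\Theta(d/(\rho\varepsilon))$. The interval problem then has sample complexity $\widetilde\Theta((\log|\mathcal H|)^{2-\alpha/2}/(\rho\varepsilon))$. So the upper bound of [2] cannot be attained with $d^{1-\Omega(1)}$ bits of coordination. On the other hand, $K$ sites reach the centralized rate with $O(K)$ bits, however large $d$ is.

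The same argument limits centralized learners with little memory. An **$s$-bit streaming learner** reads the sample block by block, in the order $1,\dots,d$, for a predetermined number of passes. It carries at most $s$ bits from one block to the next. During its last pass it writes the classifiers for blocks $1,\dots,d$ on a write-only tape, in this order and at times of its choosing. Computation and access to the seed are free. Without replicability, one pass with $s=0$ is enough.

**Theorem 1.4** (Sample–Memory Tradeoff). *Let $\varepsilon,\delta,\rho\in(0,c]$, $k\ge d/(\rho\varepsilon)$ and $s\ge\log_2(2d)$. An $s$-bit streaming $(\varepsilon,\delta,\rho)$-learner for the interval problem needs*
$$n=\Omega\left(\frac{d^{3/2}+d^2/\sqrt s}{\rho\varepsilon}\right)\ \text{with one pass},\qquad n=\Omega\left(\frac{d^{3/2}+d^2/s}{\rho\varepsilon}\right)\ \text{with any number of passes}.$$
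*For $s\ge c^{-1}\log^2k$, these bounds are attained with one and two passes respectively, after replacing $s$ by $s/\log k$ and adding $O(\log(1/\delta)/\varepsilon)$.*

**Open Problems.** We do not know the tradeoff when a streaming learner may write its blocks out of order, or spread its output over many passes. Also, if sites can broadcast and silence is free, our upper bound needs no coordinator but loses a factor $O(\log(K/\rho))$ in communication. We do not know whether this factor is necessary.

### 1.2 Further Related Work

The closest result is Zhang's fixed-block theorem [3]. It gives the rate $\Theta(Kd^2/(\rho^2\varepsilon))$ for the full Boolean class when $K$ equal groups of points are learned in complete isolation. This corresponds to $C=0$ in our bounds for the table problem. The rates for $K=1$ also appear in [3], with products of thresholds in place of intervals. To our knowledge, no tradeoff was known for sites that can communicate, or for learners with bounded memory.

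Bun et al. [5] gave replicable learners for all finite classes. Hopkins et al. [6] related replicability to tilings of small surface area, such as the spherical cubes of Kindler et al. [7]. Banihashem et al. [8] study composition of replicable algorithms and separate joint composition from adaptive composition. The advice-free case of our lower bound is similar in spirit to that separation.

Several of our tools are borrowed.

- Modes, random steps that the sample cannot detect, and the spectral view of the resulting walk come from [2].
- The signed square-root parametrization that we use for the table problem appears in [3].
- Lemma 3.4(a) is a version of the metric cotype inequality for Hilbert space [9].
- Section 3.3 uses conditioning and the chain rule as in parallel repetition [10] and correlation rounding [11].
- The upper bound uses correlated sampling [12, 13], the Poisson functional representation [14], and the idea from [7] of weights that vanish at cell boundaries.

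### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, and $|x|$ is the circular distance from $x\in\mathbb Z_k$ to $0$. For vectors indexed by $[d]$, subscripts refer to coordinates and superscripts to segments. For example, $u^{\le i}$ is the part of $u$ in the first $i$ segments.

The random vector $z$ has independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The vector $z_G$ is $z$ with the coordinates outside $G$ set to zero. For a function $F$ on a power of $\mathbb Z_k$, a uniform input $u$ and an integer $w$, put
$$\operatorname{cut}_G(F,w)=\Pr[F(u)\ne F(u+wz_G)].$$
We omit $G$ when it contains all coordinates.

The Hellinger distance is $\operatorname{hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It is at least the total variation distance $\operatorname{TV}(P,Q)$, and its square is subadditive over products. We use the Chernoff bound $\Pr[X\ge x]\le2^{-x}$ for binomial $X$ and $x\ge6\,\mathbb EX$.

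## 2 Technical Overview

We describe the ideas for the interval problem and suppress constants.

### 2.1 Lower Bound

**Step 1.** A block receives about $n/d$ examples, so it often fails to detect a shift of its interval by $w\approx kd/n$. After fixing all randomness, a replicable learner becomes a deterministic map $R$ that rounds each coordinate of $u$ to within $\Delta\approx\varepsilon k$ and satisfies $\operatorname{cut}(R,w)\lesssim\rho$.

**Step 2.** Stability under a short step in all coordinates implies stability under a long step in few coordinates. Split the sites into $J$ groups. A Fourier argument shows that $R$ usually survives a step of length $W\approx w\sqrt J/\rho$ inside one random group. With single coordinates as the groups, this already recovers the exponent $3/2$.

**Step 3.** Take $J$ to be a large multiple of $C+1$, so that the message says almost nothing about a typical group. This alone is not enough, because the message can change completely when we take the step.

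We therefore resample the message, conditioned on the inputs *and outputs* of the earlier groups. The resampled message usually still produces the right outputs in the current group. It is also stable, because it is generated from the stable output. Finally, it is almost independent of the current group's input.

The $K/J$ sites of the group now behave as if they had no coordinator, so their chances of changing the output add up. Each site contributes $W\sqrt{d/K}/\Delta$, by Step 2 applied within the site. Hence
$$\frac KJ\cdot\frac{w\sqrt J}{\rho}\cdot\frac{\sqrt{d/K}}{\Delta}\lesssim1,$$
which rearranges to Theorem 1.2(a).

For a streaming learner, the message is the memory at the start of the last pass. Its output cannot lag much more than $s$ blocks behind its input without becoming inaccurate. It therefore behaves like a coordinated learner with $K\approx d/s$ and $C\approx s$.

### 2.2 Upper Bound

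Each site rounds its estimate in four independent ways and gives each result a *confidence*. The confidence is usually $1$, and falls continuously to $0$ as that rounding approaches a tie. The coordinator selects one rounding per site by a single joint correlated sampling step, weighted by squared confidences.

A site whose four confidences all equal $1$ is indifferent, and costs no communication. If only a fraction $p$ of the sites have a preference, the message has about $pK$ bits. The steep fall of the confidence multiplies squared Hellinger distances by $1/p$. Setting $p\approx C/K$ gives the tradeoff.

## 3 Proof of the Lower Bound

We prove Theorem 1.2 and the lower bounds of Theorem 1.4 together. We first state three intermediate results and deduce the theorems from them.

The hard instances are indexed by $u\in\mathbb Z_k^d$. An example is generated by choosing a uniform block $a$, and then a labeled point of that block from a distribution $P_{u_a}$. For a labeling $y$ of a block, let
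$$T_y=\{x\in\mathbb Z_k:\ y\text{ has error less than }10^4\varepsilon\text{ under }P_x\}.$$

For the **interval problem**, $P_x$ is a uniform point labeled by the interval starting at $x$. The intervals starting at $x$ and $x'$ differ at $2|x-x'|$ points. Hence every $T_y$ has diameter less than $\Delta:=10^4\varepsilon k$, and
$$\operatorname{TV}(P_x^{\otimes j},P_{x+w}^{\otimes j})\le 2jw/k.\tag{1}$$

For the **table problem**, take any $k\ge d/(\rho\varepsilon)$, and put $\gamma=16\cdot10^4\varepsilon$ and $\phi=2\pi x/k$. Under $P_x$, the three points have masses $\gamma\cos^2\phi$, $\gamma\sin^2\phi$ and $1-\gamma$. Their labels are $\mathbf 1[\cos\phi>0]$, $\mathbf 1[\sin\phi>0]$ and $0$.

The first two labels of $y$ select a quadrant. If $x\in T_y$, then $\phi$ is within $\arcsin\frac14$ of that quadrant. Since $\frac\pi2+2\arcsin\frac14<\frac{2\pi}3$, every $T_y$ has diameter less than $\Delta:=k/3$. Also $\operatorname{hel}(P_x,P_{x+w})\le2\pi\sqrt\gamma\, w/k$, so
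$$\operatorname{TV}(P_x^{\otimes j},P_{x+w}^{\otimes j})\le 2\pi\sqrt{j\gamma}\,w/k.\tag{2}$$

For small enough $c$, both cases satisfy $\Delta\le k/3$ and $\rho\Delta\ge2d\ge\sqrt{d\Gamma}$.

A *rounding* is a map $R$ that assigns block labelings $R(u)_1,\dots,R(u)_d$ to each $u\in\mathbb Z_k^d$. Coordinate $a$ is *wrong* if $u_a\notin T_{R(u)_a}$. From now on $u$ is uniform.

**Lemma 3.1.** *Let $\mathcal A$ be an $(\varepsilon,\delta,\rho)$-learner with $n$ samples and $\delta\le10^{-4}$. Let $n_0\ge\max\{6n/d,\log_2(2d)\}$, and suppose that*
$$\operatorname{TV}(P_x^{\otimes j},P_{x+w}^{\otimes j})\le\tfrac12\quad\text{for all $x$ and all integers }j\le n_0.\tag{3}$$
*Then there are a seed $r$ and samples $S(u)$, whose examples in block $a$ depend only on $u_a$, such that $R(u)=\mathcal A(S(u);r)$ has $\operatorname{cut}(R,w)\le24\rho$ and an expected fraction of at most $10^{-3}$ wrong coordinates. If $\mathcal A$ is $(K,C)$-coordinated, we can also ensure that its message on $S(u)$ has entropy at most $4C$.*

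Call a rounding $R$ *prompt at* $(i,u)$ if $R(v)^{<i}=R(u)^{<i}$ for every $v$ with $v^{\le i}=u^{\le i}$. In other words, the inputs up to segment $i$ already determine the outputs before segment $i$. This property depends on $u$ only through $u^{\le i}$. Fix $\eta=1/100$.

**Theorem 3.2.** *Let $w$ be an integer with $1\le w\le\Delta\le k/3$, let $0<\rho\le\eta$, and let every $T_y$ have diameter less than $\Delta$. Let $R(u)=R_{\pi(u)}(u)$, where each $R_\sigma$ is a rounding and the advice $\pi(u)$ has entropy at most $C$. Suppose that*

1. *$\operatorname{cut}(R,w)\le\rho$;*
2. *the expected fraction of wrong coordinates of $R$ is at most $\eta$;*
3. *for uniform $i\in[K]$, the rounding $R_{\pi(u)}$ is prompt at $(i,u)$ with probability at least $1-\eta$.*

*Then $w=O(\rho\Delta/\sqrt{d\Gamma})$.*

For a coordinated learner, $\pi(u)$ is the message and $R_\sigma$ is the sites' output on message $\sigma$. Every $R_\sigma$ is prompt everywhere, even when site $i$ sees the examples of sites $1,\dots,i+1$.

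For a streaming learner, $\pi(u)$ is the memory at the start of the last pass. The rounding $R_\sigma$ is the output of that pass when started from $\sigma$, padded or truncated to $d$ blocks. We may take $C=s$, or $C=0$ if there is only one pass.

**Lemma 3.3.** *In the setting of Theorem 1.4, the rounding given by Lemma 3.1 satisfies condition 3 with $K=\max\{1,\lfloor d/(2s+10)\rfloor\}$.*

*Proof of Theorem 1.2 and of the lower bounds in Theorem 1.4.* The three results give an absolute constant $A\ge1$ with the following property. Whenever $w\le\Delta$ and $n_0$ satisfy the hypotheses of Lemma 3.1, we have $w\le A\rho\Delta/\sqrt{d\Gamma}$. We violate this conclusion by choosing
$$w=\left\lfloor\frac{A\rho\Delta}{\sqrt{d\Gamma}}\right\rfloor+1\le\frac{2A\rho\Delta}{\sqrt{d\Gamma}}\le\Delta .$$
By (1) and (2), condition (3) holds for the two problems with
$$n_0=\frac{\sqrt{d\Gamma}}{8\cdot10^4A\rho\varepsilon}\qquad\text{and}\qquad n_0=\frac{d\Gamma}{100A^2\rho^2\gamma},$$
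respectively. For small enough $c$, both values are at least $2\sqrt d\ge\log_2(2d)$. The only hypothesis that can fail is therefore $n_0\ge6n/d$. So $n>dn_0/6$, which proves Theorem 1.2.

For streaming learners, the choice of $K$ gives $\Gamma=\Omega(1+d/s)$ with one pass and $\Gamma=\Omega(1+d/s^2)$ in general. Substituting gives the bounds of Theorem 1.4. ∎

### 3.1 From a Learner to a Rounding

*Proof of Lemma 3.1.* Let $\operatorname{mode}_r(u)$ be the most likely output on instance $u$ with seed $r$, with ties broken in a fixed way. The collision probability of a distribution is at most its largest atom, so
$$\Pr[\mathcal A(S;r)\ne\operatorname{mode}_r(u)]\le\rho.\tag{4}$$

Let $\mathbf a\in[d]^n$ list the blocks of the examples. It is independent of $u$. Call it *light* if every block occurs at most $n_0$ times. This has probability at least $1-d2^{-n_0}\ge\frac12$.

Fix a light $\mathbf a$. We couple $u$, $z$ and $S$ independently in each block $a$. Let $Q_x$ be the law of the block's examples $S_a$ when $u_a=x$. By (3), the measure $\min(Q_x,Q_{x+w})$ has mass at least $\frac12$. Scale it to a measure $M_x$ of mass $\frac14$, so that $M_x\le\frac12\min(Q_x,Q_{x+w})$. Given $u_a=x$, draw $(z_a,S_a)$ according to
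$$M_x\ \text{ on }\{z_a=1\},\qquad M_{x-w}\ \text{ on }\{z_a=-1\},\qquad Q_x-M_x-M_{x-w}\ \text{ on }\{z_a=0\}.$$
Then $z$ has its usual law and is independent of $u$. The measure leaving $x$ and the measure arriving at $x$ are both $M_x+M_{x-w}$. Hence $(u,S)$ and $(u+wz,S)$ both have the law of an instance and its sample, conditioned on $\mathbf a$.

If the two modes differ, then $\mathcal A(S;r)$ differs from one of them. Averaging over light $\mathbf a$ and using (4),
$$\Pr[\operatorname{mode}_r(u)\ne\operatorname{mode}_r(u+wz)]\le4\rho.\tag{5}$$

Now generate the sample by drawing $\mathbf a$ and independent uniform numbers $U_1,\dots,U_n$. The $j$th example is a function of $a_j$, $u_{a_j}$ and $U_j$. Each value of $(r,\mathbf a,U)$ defines samples $S(u)$ and a rounding $R$. On average over these values:

- $\operatorname{cut}(R,w)\le6\rho$, by (4) and (5);
- the fraction of wrong coordinates is at most $\delta+10^{-4}$, by Markov's inequality over the blocks;
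- the message length is at most $C$.

Each quantity exceeds four times its bound with probability at most $\frac14$. Fix a value for which none does. The entropy of a prefix-free message is at most its expected length, which completes the proof. ∎

### 3.2 Long Steps in Few Coordinates

**Lemma 3.4.** *Let $F,F'$ be functions on the same power of $\mathbb Z_k$, and let $G$ be a set of coordinates.*

*(a) For disjoint $G_1,\dots,G_J\subseteq G$ and integers $m\ge1$ and $1\le t\le\sqrt J$,*
$$\frac1J\sum_{j=1}^J\operatorname{cut}_{G_j}(F,mtw)\le2m\operatorname{cut}_G(F,w).$$

*(b) $\Pr[F(u)\ne F'(u+wz_G)]\ge\frac12\operatorname{cut}_G(F,w)$.*

*Proof.* The characters of the group diagonalize the walk with step $wz_G$. The eigenvalue at frequency $\omega$ is $\prod_{a\in G}\cos^2(\pi w\omega_a/k)$. By Parseval's identity, $\mu(\omega)=\sum_y|\widehat{\mathbf 1_{F=y}}(\omega)|^2$ is a probability distribution, and
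$$\operatorname{cut}_G(F,w)=\mathbb E_{\omega\sim\mu}\Big[1-\prod_{a\in G}\cos^2(\pi w\omega_a/k)\Big].$$

Put $\xi=\sum_{a\in G}\sin^2(\pi w\omega_a/k)$. The bracket is at least $1-e^{-\xi}\ge\frac12\min(1,\xi)$. Since $|\sin t\phi|\le t|\sin\phi|$, the corresponding bracket for $G_j$ and step length $tw$ is at most
$$\min\Big(1,\ t^2\sum_{a\in G_j}\sin^2(\pi w\omega_a/k)\Big).$$
Its average over $j$ is at most $\min(1,\xi)$. This proves (a) for $m=1$. For general $m$, split the step into $m$ equal steps, each with a uniform starting point, and take a union bound.

For (b), all eigenvalues are nonnegative, so the walk defines a positive semidefinite form. Cauchy–Schwarz for this form gives
$$\Pr[F(u)=F'(u+wz_G)]\le\sqrt{(1-\operatorname{cut}_G(F,w))(1-\operatorname{cut}_G(F',w))}\le1-\tfrac12\operatorname{cut}_G(F,w).\qquad∎$$

**Lemma 3.5.** *Suppose $F$ outputs labelings for the coordinates in a set $D\subseteq G$, and an expected fraction $e$ of them are wrong. If $m,t$ are positive integers with $t^2\le|D|$ and $mtw\in[\Delta,2\Delta]$, then*
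$$\operatorname{cut}_G(F,w)\ge\frac{1/2-e}{2m}.$$

*Proof.* Since $\Delta\le k/3$, the points $u_a$ and $u_a\pm mtw$ are at distance at least $\Delta$. So they do not lie in a common $T_y$. If $z_a\neq0$ and $F$ is unchanged by the step in coordinate $a$, then $a$ is wrong at one of the two endpoints. Both endpoints are uniform, so
$$\operatorname{cut}_{\{a\}}(F,mtw)\ge\tfrac12\big(1-2\Pr[a\text{ is wrong}]\big).$$
Apply Lemma 3.4(a) to the singletons of $D$. ∎

### 3.3 Removing the Advice

*Proof of Theorem 3.2.* We use the following observation twice. Suppose $w$ times a product of positive integers is at least $\Delta$. Then the integers can be decreased so that the result lies in $[\Delta,2\Delta]$. Indeed, start with all of them equal to $1$ and increase them one unit at a time. The result starts at $w\le\Delta$ and at most doubles with each increase.

Let $J=\lceil(C+1)/\eta^2\rceil$ and $B=\lfloor K/J\rfloor$.

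First suppose that $B<100$, so that $\Gamma=O(1)$. If $w\lfloor\eta/\rho\rfloor\lfloor\sqrt d\rfloor\ge\Delta$, then Lemma 3.5 applies to $R$ with some $m\le\eta/\rho$. It gives $\rho\ge(\frac12-\eta)\rho/(2\eta)$, which is false. Hence $w=O(\rho\Delta/\sqrt d)$, as required.

Now let $B\ge100$, so that $K/J=\Omega(\Gamma)$. It suffices to prove
$$w\cdot\lfloor\eta/\rho\rfloor\cdot\lfloor\sqrt J\rfloor\cdot\lfloor B/100\rfloor\cdot\lfloor\sqrt{d/K}\rfloor<\Delta,$$
because the left side is $\Omega(w\sqrt{dK/J}/\rho)$. Suppose this fails. Choose positive integers
$$m_1\le\eta/\rho,\qquad t_1\le\sqrt J,\qquad m_2\le B/100,\qquad t_2\le\sqrt{d/K}$$
with $m_1t_1m_2t_2w\in[\Delta,2\Delta]$, and set $W=m_1t_1w$.

Divide the first $JB$ segments into consecutive groups $G_1,\dots,G_J$ of $B$ segments each. We identify a group with its set of coordinates. Let $\kappa_j=\operatorname{cut}_{G_j}(R,W)$. By Lemma 3.4(a),
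$$\mathbb E_j\,\kappa_j\le2m_1\rho\le2\eta.\tag{6}$$

**Three versions of the advice.** Let $X_j=(u_{G_j},R(u)_{G_j})$. For a fixed $j$, define:

- $\pi_0=\pi(u)$;
- $\pi_1$, drawn with fresh randomness from the law of $\pi_0$ given $X_{<j}$;
- $\pi_2$, drawn with fresh randomness from the law of $\pi_0$ given $u_{G_1},\dots,u_{G_{j-1}}$.

Let $\alpha_j$ be the total variation distance between the laws of $(\pi_0,X_{\le j})$ and $(\pi_1,X_{\le j})$. Let $\beta_j$ be the distance between the laws of $(\pi_0,u_{G_1},\dots,u_{G_j})$ and $(\pi_2,u_{G_1},\dots,u_{G_j})$. The corresponding Kullback–Leibler divergences are
$$I(\pi_0;X_j\mid X_{<j})\qquad\text{and}\qquad I(\pi_0;u_{G_j}\mid u_{G_1},\dots,u_{G_{j-1}}).$$
By the chain rule, each sums over $j$ to at most $C$. Pinsker's and Jensen's inequalities give
$$\mathbb E_j\,\alpha_j\le\sqrt{C/J}\le\eta\qquad\text{and}\qquad\mathbb E_j\,\beta_j\le\eta.\tag{7}$$

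**Transferring stability and accuracy.** Let $\lambda_i$ be the probability that $R_{\pi_0}$ is not prompt at $(i,u)$. Let $e_i$ be the expected fraction of wrong coordinates of $R$ in segment $i$. Put $u'=u+Wz_{G_j}$, with $z$ independent of everything else.

For $i$ among the first $B-2$ segments of $G_j$, and an advice value $\sigma$, define the following.

- $E_i(\sigma)$ is the event that $R_\sigma$ is prompt at both $(i,u)$ and $(i,u')$, and that $R_\sigma(u)^{<i}=R_\sigma(u')^{<i}$.
- $f_i(\sigma)$ is the fraction of wrong coordinates of $R_\sigma(u)$ in segment $i+1$ if $R_\sigma$ is prompt at $(i+2,u)$. Otherwise it is $1$.

Both are determined by $\sigma$, $z$ and $u_{G_1},\dots,u_{G_j}$. In particular,
$$\mathbb E f_i(\pi_2)\le\mathbb Ef_i(\pi_0)+\beta_j\le e_{i+1}+\lambda_{i+2}+\beta_j.\tag{8}$$

Next consider the event
$$R_\sigma\text{ is prompt at }(i,u)\quad\text{and}\quad R_\sigma(u)^{<i}=R(u)^{<i}.\tag{9}$$
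It is determined by $(\sigma,X_{\le j})$. It fails with probability $\lambda_i$ for $\sigma=\pi_0$, and hence with probability at most $\lambda_i+\alpha_j$ for $\sigma=\pi_1$.

Generate $\pi_1'$ from $u'$ exactly as $\pi_1$ was generated from $u$, reusing the same auxiliary randomness. Since $u'$ is uniform, (9) fails for $(\pi_1',u')$ with probability at most $\lambda_i+\alpha_j$ as well.

If $R(u)=R(u')$, then $u$ and $u'$ have the same $X_{<j}$, and so $\pi_1=\pi_1'$. If (9) also holds at both points, then $E_i(\pi_1)$ holds. Thus $\Pr[\neg E_i(\pi_1)]\le\kappa_j+2\lambda_i+2\alpha_j$. Passing from $\pi_1$ to $\pi_0$ and then to $\pi_2$ gives
$$\Pr[\neg E_i(\pi_2)]\le\kappa_j+2\lambda_i+3\alpha_j+\beta_j.\tag{10}$$

Now average over all admissible pairs $(j,i)$, of which there are $J(B-2)\ge K/2$. By condition 3, the averages of $\lambda_i$ and $\lambda_{i+2}$ are at most $2\eta$. Every segment has at least $d/(2K)$ coordinates, so condition 2 bounds the average of $e_{i+1}$ by $4\eta$. With (6) and (7), the right sides of (8) and (10) average at most $7\eta$ and $10\eta$. Hence some $j$ satisfies
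$$\sum_i\Big(\tfrac12\Pr[E_i(\pi_2)]-\mathbb Ef_i(\pi_2)\Big)\ge(B-2)\big(\tfrac12-12\eta\big)\ge\tfrac38(B-2).\tag{11}$$

**Counting first disagreements.** Fix this $j$. Let $D_i$ be the event $R_{\pi_2}(u)^{i+1}\ne R_{\pi_2}(u')^{i+1}$. Condition on $\mathcal F_i=(\pi_2,u^{\le i},z^{\le i})$, which determines $E_i(\pi_2)$. Since $\pi_2$ was generated from earlier groups, $u^{>i}$ and $z^{>i}$ keep their original laws.

Under this conditioning, the two outputs in $D_i$ are functions $F(u^{>i})$ and $F'(u'^{>i})$. The expected fraction of wrong coordinates of $F$ is at most $\mathbb E[f_i(\pi_2)\mid\mathcal F_i]$. Apply Lemma 3.4(b), and then Lemma 3.5 to segment $i+1$ with step length $W$ and multipliers $m_2,t_2$. We obtain
$$\Pr[D_i\mid\mathcal F_i]\ge\frac{\frac12-\mathbb E[f_i(\pi_2)\mid\mathcal F_i]}{4m_2}.$$
Multiply by the indicator of $E_i(\pi_2)$, take expectations and sum. By (11),
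$$\sum_i\Pr[E_i(\pi_2)\cap D_i]\ge\frac{3(B-2)}{32m_2}>2.$$

However, on $E_i(\pi_2)\cap D_i$, the first segment in which $R_{\pi_2}(u)$ and $R_{\pi_2}(u')$ differ is $i$ or $i+1$. At most two of these events can occur together, so the sum is at most $2$. This contradiction proves the theorem. ∎

### 3.4 Promptness of Streaming Learners

*Proof of Lemma 3.3.* There is nothing to prove if $K=1$. Otherwise, segment $i$ has some length $\ell\ge2s+10$.

Suppose $R_{\pi(u)}$ is not prompt at $(i,u)$. When the last pass leaves segment $i$, some output of an earlier segment is still unwritten. Outputs are written in order, so none of $R(u)^i$ has been written. Thus $R(u)^i$ is determined by the current memory, the number of outputs written so far, and $u^{>i}$. For fixed $u^{>i}$, it lies in a list of at most $2^sd\le2^{2s}$ candidates that does not depend on $u^i$.

For small enough $c$, we have $|T_y|\le2\Delta+1\le k/16$. A fixed candidate is therefore right in at least half of the segment with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. By Markov's inequality, $R(u)^i$ is wrong in more than half of the segment with probability at most $2e_i$. In the notation of Section 3.3, this gives
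$$\lambda_i\le2e_i+2^{2s-\ell}\le2e_i+2^{-10}.$$
The average of the $e_i$ is at most $2\cdot10^{-3}$, so the average of the $\lambda_i$ is less than $\eta$. ∎

## 4 Proof of the Upper Bound

All of our learners use the following sampler. Its message length does not depend on the sizes of the sample spaces.

**Theorem 4.1** (Coordinated Correlated Sampling). *Suppose site $i\in[K]$ holds a distribution $P_i$ on a fixed finite set, and the coordinator knows all the $P_i$. For every $C\ge0$, there is a procedure with shared randomness and a prefix-free broadcast of expected length at most $C$, after which site $i$ outputs $Y_i$ and $Y\sim P_1\otimes\dots\otimes P_K$. Two runs on inputs $(P_i)$ and $(P_i')$ with the same randomness satisfy*
$$\Pr[Y\ne Y']=O\left(\sqrt{\Gamma\sum\nolimits_i\operatorname{hel}(P_i,P_i')^2}\right).$$

We prove this in Section 4.1. First we use it to prove Theorem 1.3. In both learners, $P_i$ is the product of the distributions assigned to the parts of segment $i$.

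For the **interval problem**, let $\hat u_a$ be the first starting point consistent with the examples in block $a$. Put $\theta=\lceil\varepsilon k/4\rceil$. The output interval in block $a$ starts at $x$ with probability proportional to $(\theta-|x-\hat u_a|)_+^2$.

For the **table problem**, let $n_x$ count the occurrences of the point $x$, and put $\theta=\varepsilon n/(6d)$. Define
$$\phi_x=\frac\pi4\Big(1\pm\min\big\{1,\sqrt{n_x/\theta}\big\}\Big),$$
with the plus sign if the observed label is $1$. The point $x$ receives label $1$ with probability $\sin^2\phi_x$.

**Correctness.** For intervals we use the following estimate, proved in Appendix A.

**Lemma 4.2.** *For every target $h_u$, we have $\mathbb E|\hat u_a-u_a|^2\le(kd/n)^2$ and $\Pr[\operatorname{er}(h_{\hat u})>\varepsilon/2]\le8^de^{-\varepsilon n/4}$.*

Every possible output moves each $\hat u_a$ by less than $\varepsilon k/4$, which adds less than $\varepsilon/2$ to the error.

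For tables, a point seen at least $\theta$ times always gets its correct label. So every possible output makes fewer than $3d\theta=\varepsilon n/2$ mistakes on the sample. By a Chernoff bound and a union bound, some function of error above $\varepsilon$ does this with probability at most $8^de^{-\varepsilon n/8}$.

In both problems, $O((d+\log(1/\delta))/\varepsilon)$ samples make *all* possible outputs accurate with probability at least $1-\delta$.

**Replicability.** For intervals, the vector $(\theta-|x|)_+$ has squared norm at least $2\theta^3/3$. Its squared distance from its unit shift is $2\theta$. The two runs therefore have Hellinger distance at most $\sqrt3\,|\hat u_a-\hat u_a'|/\theta$ in block $a$. Lemma 4.2 gives
$$\mathbb E\sum_i\operatorname{hel}(P_i,P_i')^2\le d\cdot\frac{3\cdot4(kd/n)^2}{\theta^2}\le\frac{192\,d^3}{\varepsilon^2n^2}.\tag{12}$$

For tables, the Hellinger distance at $x$ is at most $|\phi_x-\phi_x'|\le|\sqrt{n_x}-\sqrt{n'_x}|/\sqrt\theta$. For a point of positive mass,
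$$\operatorname{Var}\sqrt{n_x}\le\mathbb E\big(\sqrt{n_x}-\sqrt{\mathbb En_x}\big)^2\le\operatorname{Var}(n_x)/\mathbb En_x\le1.$$
Hence
$$\mathbb E\sum_i\operatorname{hel}(P_i,P_i')^2\le\frac{6d}{\theta}=\frac{36\,d^2}{\varepsilon n}.$$

By Theorem 4.1 and Jensen's inequality, the disagreement probabilities are $O(d^{3/2}\sqrt\Gamma/(\varepsilon n))$ and $O(d\sqrt{\Gamma/(\varepsilon n)})$. Making them at most $\rho$ proves Theorem 1.3. ∎

### 4.1 Coordinated Correlated Sampling

A *race* on a finite set assigns to each element $y$ an independent rate-one Poisson process on $(0,\infty)$. Given nonnegative weights $W$, not all zero, a point $x$ of the process of $y$ *arrives* at time $x/W(y)$. The arrival times form a homogeneous Poisson process. Their labels are i.i.d. with law proportional to $W$, and are independent of the times. The *winner* is the first label.

Suppose one race is run with two distributions $Q$ and $Q'$. An element $y$ wins both runs if it wins when its own weight is $\min(Q,Q')(y)$ and all other weights are $\max(Q,Q')$. Therefore
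$$\Pr[y\text{ wins both}]\ge\frac{\min(Q(y),Q'(y))}{1+\operatorname{TV}(Q,Q')}.\tag{13}$$
In particular, the winners differ with probability at most $2\operatorname{TV}(Q,Q')$.

Let $\tau_1<\tau_2$ be the first two arrival times, with labels $y_1,y_2$. The ratio $\tau_1/\tau_2$ is uniform, so the *margin* $M=\log(\tau_2/\tau_1)$ is exponential with mean one. For $p\in(0,1]$, define the *confidence* $\psi=\min(1,M/p)$. Let $v(W)$ be the vector with entry $\psi$ at the winner and zeros elsewhere.

**Lemma 4.3.** *For distributions $P,P'$, we have $\mathbb E\|v(P)-v(P')\|^2\le16\operatorname{hel}(P,P')^2/p$.*

*Proof.* Discard the elements outside both supports. Let $W_t=((1-t)\sqrt P+t\sqrt{P'})^2$. Its total mass is at least $(1-t)^2+t^2\ge\frac12$.

Let $x_{y,1}<x_{y,2}$ be the first two points of the process of $y$. The $y$th entry of $v(W)$ is obtained by clipping
$$\frac1p\log\frac{W(y)/x_{y,1}}{\max\{W(y)/x_{y,2},\ \max_{y'\ne y}W(y')/x_{y',1}\}}$$
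to $[0,1]$. The clipped logarithm is a Lipschitz function of the ratio, and the denominator stays positive along the path $W_t$. So $t\mapsto v(W_t)$ is almost surely Lipschitz on $[0,1]$.

Fix $t\in(0,1)$ and put $g=\partial_t\log W_t=2(\sqrt{P'}-\sqrt P)/\sqrt{W_t}$. Then $\mathbb E\,g(y_1)^2\le8\operatorname{hel}(P,P')^2$. Almost surely there are no ties, and $\partial_tM=g(y_1)-g(y_2)$. The two labels are i.i.d. and independent of $M$, so
$$\mathbb E\|\partial_tv(W_t)\|^2=\frac{\Pr[M<p]}{p^2}\cdot2\operatorname{Var}g(y_1)\le\frac{16\operatorname{hel}(P,P')^2}{p}.$$
Integrate over $t$ and apply Cauchy–Schwarz. ∎

*Proof of Theorem 4.1.* Write $h_i=\operatorname{hel}(P_i,P_i')$. If $C<4$, each site outputs the winner of its own race and nothing is sent. The disagreement probability is at most $2\sum_ih_i\le2\sqrt{K\sum_ih_i^2}$, and $K\le5\Gamma$.

Now let $C\ge4$. We describe the procedure for a general $p$ and choose $p$ at the end. For use in Section 4.2, we round all confidences up to multiples of $1/L$. For the present theorem, take $L=\infty$, meaning no rounding.

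**The procedure.** Site $i$ runs four independent races with weights $P_i$. They give winners $y_{i,b}$ and rounded confidences $\bar\psi_{i,b}$ for $b\in[4]$. The coordinator runs one more race, on $[4]^K$, with the distribution
$$Q(\mathbf b)=\prod_{i=1}^K\frac{\bar\psi_{i,b_i}^2}{\bar\psi_{i,1}^2+\dots+\bar\psi_{i,4}^2}.$$
If $\mathbf b$ wins, site $i$ outputs $y_{i,b_i}$. The local winners are independent of all confidences and of the last race, so $Y\sim\bigotimes_iP_i$.

**Agreement.** Let $V_i$ be the vector indexed by pairs $(b,y)$, with entry $\bar\psi_{i,b}$ at $(b,y_{i,b})$ and zeros elsewhere. The squared entries of $V_i/\|V_i\|$ form a distribution $q_i$, and
$$\operatorname{hel}(q_i,q_i')\le2\|V_i-V_i'\|/\|V_i\|.$$

By Lemma 4.3, each of the four races contributes at most $32h_i^2/p+8/L^2$ to $\mathbb E\|V_i-V_i'\|^2$. For each contribution, bound $\|V_i\|$ from below by the largest confidence of the other three races, which is independent of that contribution. Since $\Pr[\psi<x]\le x$ for $x\le1$, the inverse square of this maximum has expectation at most $\int_0^1x^{-2}\cdot3x^2\,dx=3$. Thus
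$$\mathbb E\operatorname{hel}(q_i,q_i')^2\le48\,(32h_i^2/p+8/L^2).$$

Fix the local races and let $\zeta=\operatorname{TV}(\bigotimes_i q_i,\bigotimes_i q_i')$. The distributions $Q,Q'$ are marginals of these two products, so $\operatorname{TV}(Q,Q')\le\zeta$. Call $\mathbf b$ *good* if $y_{i,b_i}=y'_{i,b_i}$ for all $i$. The sum of $\min(Q(\mathbf b),Q'(\mathbf b))$ over good $\mathbf b$ equals $1-\zeta$. By (13), the outputs agree with probability at least $(1-\zeta)/(1+\zeta)\ge1-2\zeta$. Averaging over the local races gives
$$\Pr[Y\ne Y']\le80\sqrt{\frac1p\sum\nolimits_ih_i^2}+\frac{40\sqrt K}{L}.\tag{14}$$

**The message.** Call a site *active* if one of its rounded confidences is below $1$, and let $N$ count the active sites. Then $N$ is binomial with $\mathbb EN\le4pK$. Every other site contributes a factor $\frac14$ to $Q$, so $Q\le4^{N-K}$.

Order the points of all $4^K$ processes of the last race by position. This order does not depend on the inputs. The coordinator sends the rank of the winning point, from which every site recovers $\mathbf b$.

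The winning point has position at most $\tau_14^{N-K}$, where $\mathbb E\tau_1=1$. Given the first arrival, the other points form Poisson processes of total rate at most $4^K$. Given the local races, the expected rank is therefore at most $1+4^N$. A rank $j$ has a prefix-free code of length at most $2\log_2j+1$. So the expected message length is at most $4\,\mathbb EN+3\le16pK+3$.

Take $p=\min\{1,C/(64K)\}$. The expected length is at most $C$, and $1/p=O(\Gamma)$ in (14). ∎

### 4.2 Streaming Learners

We finish by proving the upper bounds of Theorem 1.4. Let $\ell=\min\{d,\lfloor c's/\log k\rfloor\}$ for a small constant $c'$, and let $K=\lceil d/\ell\rceil$. The learner stores the estimates $\hat u_a$ of the current segment, using $O(\ell\log k)$ bits. At the end of segment $i$ it therefore knows $P_i$.

**One pass.** At the end of each segment, write the winner of one race. By (12), the disagreement probability is $O(\sqrt K\,d^{3/2}/(\varepsilon n))$. Since $K=O(1+d\log k/s)$, this gives the stated bound.

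**Two passes.** Use the procedure of Section 4.1 with $p=\min\{1,\ell/K\}$ and $L=\lceil160\sqrt K/\rho\rceil$. In the first pass, store the index and the four rounded confidences of every active segment. Each record takes $O(\log(K/\rho))=O(\log k)$ bits. The records determine $Q$, and hence $\mathbf b$. In the second pass, recompute $P_i$ and write $y_{i,b_i}$.

Keep at most $\lceil24\ell+\log_2(8/\rho)\rceil$ records. If there are more, use $\mathbf b=(1,\dots,1)$. This happens with probability at most $\rho/8$ in each run. It does not affect correctness, because all possible outputs are accurate. The total memory is $O(\ell\log k+\log^2k)\le s$.

By (12) and (14), the disagreement probability is at most
$$\frac\rho2+O\left(\frac{d^{3/2}}{\varepsilon n\sqrt p}\right).$$
Since $1/\sqrt p=O(1+\sqrt d\log k/s)$, this proves Theorem 1.4. ∎

If the active sites broadcast these same records, each site can compute $\mathbf b$ itself. This is the protocol without a coordinator mentioned in Section 1.1.

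## A Deferred Proofs

*Proof of Lemma 4.2.* For $0\le j\le\lfloor k/2\rfloor$, the intervals starting at $u_a$ and $u_a+j$ differ on a set of $2j$ points, and these sets increase with $j$. The same holds for $u_a-j$. Hence every starting point on a shortest arc from $u_a$ to $\hat u_a$ is consistent with the sample. It follows that
$$\Pr[|\hat u_a-u_a|\ge x]\le2e^{-2nx/(kd)}\qquad\text{for all }x>0.$$
Integrating against $2x\,dx$ gives the bound on the second moment.

Now suppose that $\operatorname{er}(h_{\hat u})>\varepsilon/2$, that is, $\sum_a|\hat u_a-u_a|>\varepsilon kd/4$. Let $g=\lceil\varepsilon k/8\rceil$ and $t=\lceil\varepsilon kd/(8g)\rceil\le d$. Rounding each distance down to a multiple of $g$ loses less than $\varepsilon kd/8$ in total. After shortening the distances further, we obtain a consistent hypothesis $h_{u+gv}$ with $v\in\mathbb Z^d$, $\|v\|_1=t$ and $g\|v\|_\infty\le k/2$.

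There are at most $2^d\binom{t+d-1}{d-1}\le8^d$ such vectors $v$. Each gives a hypothesis of error $2gt/(kd)\ge\varepsilon/4$, which is consistent with probability at most $e^{-\varepsilon n/4}$. A union bound finishes the proof. ∎
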